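\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\AIM}{m_{\mathrm{AIM}}}

\title{Gaussian Mixtures with Many Components Can Exceed the\\ Conjectured Number of Modes by a Factor Exponential in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $m(d,k)$ be the largest number of modes of a mixture of $k$ Gaussian densities on $\R^d$ with unrestricted covariances. A conjecture from 2011 proposed that $m(d,k)=\binom{d+k-1}{d}$, and a recent example with $(d,k)=(2,3)$ exceeds this value by one. We show that the formula also fails asymptotically. In the plane, for $k\ge3$,
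\[
m(2,k)\ge\binom{k+1}{2}+\left\lfloor\tfrac32\lfloor k/3\rfloor^2\right\rfloor,
\]
which is asymptotic to $4/3$ of the conjectured value. For every $d\ge2$ and $k\ge600d$,
\[
m(d,k)\ge1.01^d\binom{d+k-1}{d}.
\]
With a smaller base, still greater than one, the same inequality holds for all sufficiently large $d$ and all $k\ge5d$. Thus the conjectured leading coefficient in $k$ is too small in every dimension $d\ge2$, and no correction factor polynomial in $d$ and $k$ turns the formula into an upper bound. The proof combines a trihexagonal arrangement of Gaussian ridges with a superposition theorem in which numbers of components add while generating functions of modes multiply.
\end{abstract}

\noindent\textbf{Keywords:} Gaussian mixture; mode counting; line arrangements; generating functions; modal clustering.

\section{Introduction}\label{sec:intro}

A fitted Gaussian mixture offers two ways to count clusters: by its components, or by the local maxima of its density. On the line the second count never exceeds the first. In higher dimensions it can, even for isotropic components \citep{CW2003,EFR2013}, and the ridgeline theory of \citet{RL2005} describes where the additional modes can lie. The extremal question is to determine the largest number $m(d,k)$ of modes that $k$ components can produce in $\R^d$.

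Few values are known. Apart from $m(1,k)=k$ and $m(d,1)=1$, there is the theorem of \citet{RR2012} that $m(d,2)=d+1$. All three agree with
\[
\AIM(d,k)=\binom{d+k-1}{d},
\]
which was proposed as the general answer at a 2011 workshop of the American Institute of Mathematics (AIM); see \citet{AEH2020}. By concentrating the components near hyperplanes in general position, \citet{AEH2020} proved that $m(d,k)\ge\binom kd+k$ for $d,k\ge2$. This equals $\AIM(d,k)$ when $d=2$, and it is asymptotic to $\AIM(d,k)$ for each fixed $d$ as $k\to\infty$.

\citet{Nguyen2026} sharpened the fewnomial upper bounds of \citet{AEH2020} and obtained further lower bounds by lifting, padding and taking Cartesian products of seed mixtures. Building on an argument of Wang for equal covariances, \citet{AR2026} and \citet{Okuno2026} then proved that every finite Gaussian mixture has finitely many modes, so these upper bounds hold unconditionally. The first counterexample to the AIM conjecture is $m(2,3)\ge7$, due to \citet{KMO2026}; we know it through the account in \citet{AR2026}.

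One extra mode leaves open whether the formula is essentially right. It might still give the leading term in $k$, or be correct up to a constant factor. Determining the growth of $m(d,k)$ is posed as Problem~6.11 in \citet{AR2026}. We rule out both possibilities. Our results are the following.
\begin{enumerate}[1.]
\item For $k\ge3$ (Corollary~\ref{cor:plane}),
\[
m(2,k)\ge\AIM(2,k)+\left\lfloor\tfrac32\lfloor k/3\rfloor^2\right\rfloor=\tfrac23k^2+O(k).
\]
\item For every $d\ge2$ and $k\ge600d$ (Theorem~\ref{thm:main}),
\[
m(d,k)\ge1.01^d\,\AIM(d,k).
\]
\item There are absolute constants $\gamma>1$ and $d_0$ such that $m(d,k)\ge\gamma^d\AIM(d,k)$ whenever $d\ge d_0$ and $k\ge5d$ (Theorem~\ref{thm:five}).
\item These bounds follow from a superposition principle (Theorem~\ref{thm:super}). Suppose that, for $b=1,\dots,B$, a sum of $q_b$ pairwise nonparallel Gaussian ridges in the plane has $M_b$ strict local maxima. Then, for every $d\ge1$,
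\[
m\Bigl(d,\sum_{b=1}^Bq_b\Bigr)\ge[z^d]\prod_{b=1}^B\left(1+\frac{q_bz+M_bz^2}{1-z}\right),
\]
where $[z^d]$ extracts the coefficient of $z^d$.
\end{enumerate}

Several ideas come from earlier work. Modes at crossings of thin components are the basis of the construction of \citet{AEH2020}. A mode at the center of a triangle appears, for isotropic components, in \citet{CW2003}. Our components have widths on many scales, which extends the two-component phenomenon found by \citet{RR2012}. From \citet{Nguyen2026} we take the plan of assembling large examples from seeds, and the certification of modes by strict boundary inequalities. The Cartesian product used there multiplies the numbers of components. Our superposition adds them, and this is what allows a constant gain in the plane to compound with the dimension.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:seed} constructs the planar seeds, and Section~\ref{sec:super} proves the superposition theorem. Section~\ref{sec:lower} derives the lower bounds and compares them numerically with earlier ones. Section~\ref{sec:conclusion} describes what remains open. Appendix~\ref{app:coefficient} proves a coefficient estimate.

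\section{Notation and technical preliminaries}\label{sec:prelim}

\subsection{Elementary definitions}

A mode is a local maximum. By the finiteness results cited above, $m(d,k)$ is finite and agrees with the quantity defined by \citet{Nguyen2026}. Consider a sum of $k$ functions $e^{-Q_i}$, where each $Q_i$ is a quadratic polynomial with positive definite Hessian. Such a sum is a positive multiple of a $k$-component Gaussian mixture density, so we omit normalizing constants. Throughout,
\[
g(t)=e^{-t^2/2}.
\]
A \emph{ridge} is a function $g\circ\ell$ on $\R^2$, where $\ell(y)=n\cdot y-\beta$ and $n\ne0$. We call $\ell$ its argument. Two ridges are parallel if their vectors $n$ are proportional.

\begin{definition}
A \emph{trap} for a continuous function $f$ on a Euclidean space is a nonempty compact set $K$ such that $\max_Kf>\max_{\partial K}f$.
\end{definition}

A trap contains a mode in its interior, and every sufficiently small closed ball around a strict local maximum is a trap. A trap for $f$ is also a trap for every continuous function that is sufficiently close to $f$, uniformly on that set.

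\begin{definition}
A \emph{$(q,M)$-seed} is a sum of $q\ge1$ pairwise nonparallel ridges, together with $M\ge0$ pairwise disjoint traps for that sum.
\end{definition}

A single ridge has no traps and is a $(1,0)$-seed.

\subsection{A tail estimate}

We will use families of parallel ridges with spacing
\[
T=5.7.
\]
The function $|g'(s)|=sg(s)$ decreases for $s\ge1$, and $g(4.7)<e^{-11}<1.7\cdot10^{-5}$. Hence $2\sum_{i\ge0}|g'(4.7+iT)|<2\cdot10^{-4}$. It follows that, for every real $t$,
\begin{equation}\label{eq:tail}
\sum_{j\in\mathbb Z:\ |t-jT|\ge4.7}|g'(t-jT)|<2\cdot10^{-4},
\qquad
\sum_{j\in\mathbb Z:\ |t-jT|\ge4.7}g(t-jT)<5\cdot10^{-5}.
\end{equation}
We will also use the following consequence of $(1-g(u))(1-g(v))\ge0$:
\begin{equation}\label{eq:circle}
g(u)+g(v)\le1+e^{-1/8}<1.883\qquad\text{when }u^2+v^2=\tfrac14.
\end{equation}

\section{Planar seeds}\label{sec:seed}

Thin ridges in general position give one mode for each pair of ridges. We show that ridges of a suitable width can keep all these modes and create quadratically many more.

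\begin{theorem}[Trihexagonal seeds]\label{thm:seed}
For every $q\ge3$ there is a $(q,M(q))$-seed, where
\[
M(q)=\binom q2+\left\lfloor\tfrac32\lfloor q/3\rfloor^2\right\rfloor\ge\tfrac23(q-1)^2.
\]
\end{theorem}

Put $p=\lfloor q/3\rfloor$ and $N=\lfloor3(p-1)/2\rfloor$, and write $q=p_1+p_2+p_3$ with every $p_a\ge p$. Let $t_1,t_2$ be the coordinates of $\R^2$, and define $t_3$ by
\[
t_1+t_2+t_3=\left(N+\tfrac12\right)T.
\]
With the index $a$ read modulo $3$, set
\[
\ell^\delta_{a,j}=t_a-jT+\delta^{j+1}t_{a+1},
\qquad
F_\delta=\sum_{a=1}^3\sum_{j=0}^{p_a-1}g\circ\ell^\delta_{a,j}.
\]
For $\delta=0$ the lines $\ell^0_{a,j}=0$ form three parallel families. They belong to an affine image of the tiling of the plane by regular triangles and hexagons. We first find traps for $F_0$ at the crossings and inside the triangles. A small positive $\delta$ then makes the lines within each family cross one another far away.

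\subsection{Crossings and triangles}

\begin{lemma}\label{lem:cross}
Let $u=\ell^0_{a,i}$ and $v=\ell^0_{b,j}$ be the arguments of two ridges with $a\ne b$. Then $\{u^2+v^2\le1/4\}$ is a trap for $F_0$. On this set every other argument has absolute value at least $2.14$.
\end{lemma}

\begin{proof}
The coordinate of the third family equals $(N+\frac12-i-j)T-(u+v)$, and $|u+v|<0.71$. Thus at most two ridges of that family are near the set, and their arguments are among $\pm2.85-(u+v)$. All remaining ridges, in any family, have arguments of absolute value at least $5.2$.

Move from $u=v=0$ to a boundary point. By \eqref{eq:circle}, $g(u)+g(v)$ decreases by more than $0.117$. At most one of the nearby ridges of the third family increases, and it increases by less than $g(2.14)<0.11$. By \eqref{eq:tail}, the remaining ridges increase by less than $1.5\cdot10^{-4}$ in total. Hence $F_0$ strictly decreases.
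\end{proof}

\begin{lemma}\label{lem:triangle}
Let $0\le j_a<p_a$ for $a=1,2,3$, and suppose that $j_1+j_2+j_3\in\{N,N+1\}$. Then $F_0$ has a trap on which $|\ell^0_{a,j_a}|\le0.97$ for each $a$, while every other argument has absolute value at least $4.73$.
\end{lemma}

\begin{proof}
Put $\sigma=1$ if the sum is $N$ and $\sigma=-1$ otherwise. Define $v_a$ by $\sigma\ell^0_{a,j_a}=0.95+v_a$. Since $T/2=3\cdot0.95$, we have $v_1+v_2+v_3=0$. Let $K$ be the hexagon $\{\max_a|v_a|\le r\}$ with $r=0.02$. The stated bounds on the arguments hold on $K$. On $\partial K$,
\[
\sum_a|v_a|=2r,\qquad\sum_av_a^2\ge\tfrac32r^2.
\]
For $0.93\le t\le0.97$ we have $-g''(t)=(1-t^2)g(t)\ge0.0591e^{-1/2}>0.035$. In Taylor's formula the linear terms cancel, so on $\partial K$,
\[
\sum_ag(0.95+v_a)-3g(0.95)\le-\frac{0.035}{2}\cdot\frac32r^2=-1.05\cdot10^{-5}.
\]
By \eqref{eq:tail}, the sum of the other ridges changes between the center and $\partial K$ by at most $2\cdot10^{-4}\cdot2r=8\cdot10^{-6}$. Hence $K$ is a trap.
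\end{proof}

\subsection{Crossings within a family}

\begin{lemma}\label{lem:far}
Fix $a$ and $0\le i<j<p_a$. For all sufficiently small $\delta>0$, the function $F_\delta$ has a trap on which $\ell^\delta_{a,i}$ and $\ell^\delta_{a,j}$ have absolute value less than $1$, while every other argument has absolute value greater than $1$.
\end{lemma}

\begin{proof}
For $\delta>0$, the functions $u=\ell^\delta_{a,i}$ and $v=t_a-jT$ are affine coordinates. All limits below are taken as $\delta\downarrow0$ and are uniform on $K=\{u^2+v^2\le1/4\}$. On $K$, the coordinate $t_a$ is bounded, and
\[
\delta^{i+1}t_{a+1}=u-v-(j-i)T
\]
is bounded and has absolute value at least $4$. Therefore $|\ell^\delta_{a,h}|\to\infty$ for $h<i$, and $\ell^\delta_{a,h}\to v+(j-h)T$ for $h>i$. The arguments in the other two families are $\pm(1+o(1))t_{a+1}$, so their absolute values also tend to infinity. This proves the assertion about the arguments. It also shows that
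\[
F_\delta\longrightarrow g(u)+g(v)+\sum_{i<h<p_a,\ h\ne j}g\bigl(v+(j-h)T\bigr).
\]
The limit is at least $2$ at the origin. By \eqref{eq:tail} and \eqref{eq:circle}, it is less than $1.884$ on $\partial K$. Hence $K$ is a trap for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Take $\delta>0$ small. The ridges of $F_\delta$ are then pairwise nonparallel. Since $F_\delta\to F_0$ locally uniformly, the traps of Lemmas~\ref{lem:cross} and~\ref{lem:triangle} are traps for $F_\delta$. Together with Lemma~\ref{lem:far}, this gives one trap for each pair of ridges and one for each triple allowed in Lemma~\ref{lem:triangle}. At every point of a trap, the ridges with $|\ell^\delta_{a,j}|<1$ are exactly the members of the corresponding pair or triple. The traps are therefore disjoint.

For $p-1\le s\le2p-1$, the number of triples in $\{0,\dots,p-1\}^3$ with sum $s$ is
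\[
p^2-\binom{2p-1-s}{2}-\binom{s-p+2}{2}=\frac{3p^2+1}{4}-\left(s-\frac{3(p-1)}2\right)^2.
\]
Here the two binomial coefficients count the pairs $(j_1,j_2)$ whose sum is too large or too small. Adding the values at $s=N$ and $s=N+1$ gives $\lfloor3p^2/2\rfloor$, so there are at least $M(q)$ traps. Finally, $p\ge(q-2)/3$, and hence
\[
M(q)\ge\frac{q(q-1)}2+\frac{(q-2)^2}{6}-\frac12=\frac23(q-1)^2+\frac{q-3}{6}.\qedhere
\]
\end{proof}

\section{Superposition of seeds}\label{sec:super}

\begin{theorem}[Superposition]\label{thm:super}
Suppose that a $(q_b,M_b)$-seed exists for each $b=1,\dots,B$, and let $k=q_1+\dots+q_B$. Then, for every $d\ge1$,
\begin{equation}\label{eq:super}
m(d,k)\ge[z^d]\prod_{b=1}^B\left(1+\frac{q_bz+M_bz^2}{1-z}\right).
\end{equation}
\end{theorem}

The exponent of $z$ records how many coordinates of a mode are fixed by a given seed. A seed may fix none, or fix one through a ridge, or fix two through a trap. In the last two cases it may also fix any number of further coordinates through additional Gaussian factors.

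\begin{proof}
Write the $b$th seed as $F_b(y)=\sum_{i=1}^{q_b}g(n_{b,i}\cdot y-\beta_{b,i})$. We will choose affine maps $\pi_b:\R^d\to\R^2$ and affine functions $\omega_{b,1},\dots,\omega_{b,d}$ on $\R^d$. For large $R$, define scales $\lambda_0>\lambda_1>\dots>\lambda_d$ by
\[
\lambda_d=R,\qquad\lambda_{j-1}=\exp(\lambda_j^3)\quad(1\le j\le d),
\]
and set
\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{b=1}^BF_b\bigl(\lambda_0\pi_b(x)\bigr)\prod_{j=1}^dg\bigl(\lambda_j\omega_{b,j}(x)\bigr).
\end{equation}
If $\omega_{b,1},\dots,\omega_{b,d}$ have independent linear parts for each $b$, then $\Phi$ is a positive multiple of a $k$-component Gaussian mixture density.

\medskip\noindent\emph{Step 1: patterns and general position.}
A \emph{pattern} assigns to each seed $b$ one of the following states. Each state selects some affine functions and excludes others.
\begin{itemize}
\item \emph{Inactive.} Nothing is selected. All the functions $n_{b,i}\cdot\pi_b$ are excluded.
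\item \emph{Ridge $i$, with depth $s_b\ge0$.} The functions $n_{b,i}\cdot\pi_b$ and $\omega_{b,1},\dots,\omega_{b,s_b}$ are selected. The functions $n_{b,h}\cdot\pi_b$ with $h\ne i$, and $\omega_{b,s_b+1}$, are excluded.
\item \emph{Plane, with depth $s_b\ge0$}, allowed only when $q_b\ge2$. Both coordinates of $\pi_b$ and the functions $\omega_{b,1},\dots,\omega_{b,s_b}$ are selected. The function $\omega_{b,s_b+1}$ is excluded.
\end{itemize}
We require that exactly $d$ functions be selected in total. In particular, $s_b\le d-1$ for every active seed.

For generic $\pi_b$ and $\omega_{b,j}$, the selected functions of each pattern $I$ have a unique common zero $x_I$, and no excluded function vanishes at $x_I$. Indeed, these conditions say that certain determinants of orders $d$ and $d+1$ are nonzero. Each determinant is a polynomial in the coefficients of the affine maps. It is not the zero polynomial, because the selected functions and any one excluded function can be prescribed arbitrarily. To see this, note that at most two of them involve a given $\pi_b$, and that they do so through independent linear forms on $\R^2$.

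There are finitely many patterns, so we can fix affine maps that satisfy all these conditions, as well as the independence required after \eqref{eq:Phi}. The pattern $I$ can be read off from which of the functions $n_{b,i}\cdot\pi_b$ and $\omega_{b,j}$ vanish at $x_I$. Hence the points $x_I$ are distinct. They do not depend on $R$.

\medskip\noindent\emph{Step 2: candidate traps.}
Fix a pattern $I$. We rescale its selected functions and group them into \emph{slots}. Each slot has a scale, a profile, and a trap for that profile:
\begin{center}
\begin{tabular}{llll}
\toprule
Slot variable & Scale & Profile & Trap\\
\midrule
$\lambda_0n_{b,i}\cdot\pi_b-\beta_{b,i}$ (ridge state) & $\lambda_0$ & $g$ & $[-1,1]$\\
$\lambda_0\pi_b$ (plane state) & $\lambda_0$ & $F_b$ & one of the $M_b$ given traps\\
$\lambda_j\omega_{b,j}$, $1\le j\le s_b$ & $\lambda_j$ & $g$ & $[-1,1]$\\
\bottomrule
\end{tabular}
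\end{center}
Together the slot variables form an affine coordinate system on $\R^d$. Let $Q$ be the set on which every slot variable lies in its trap. Then $Q$ is compact and shrinks to $x_I$ as $R\to\infty$.

For large $R$, the sets $Q$ obtained from all patterns and all choices of planar traps are pairwise disjoint. Their number is the right side of \eqref{eq:super}. It remains to show that each of them is a trap for $\Phi$.

\medskip\noindent\emph{Step 3: estimates near $x_I$.}
Below, $c$ and $C$ denote positive constants independent of $R$. Let $U$ be a fixed closed ball centered at $x_I$ on which all excluded functions are bounded away from zero. Then $Q\subset U$ for large $R$. Write
\[
\Phi=\sum_{b\text{ active}}A_bW_b+E,
\qquad
W_b=\prod_{j>s_b}g(\lambda_j\omega_{b,j}).
\]
Here $A_b$ is the product of the profiles of the slots of seed $b$. The remainder $E$ is the sum of those Gaussian terms in \eqref{eq:Phi} for which $n_{b,i}\cdot\pi_b$ is excluded.

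On $Q$, every profile lies between $c$ and $C$. Since $\omega_{b,s_b+1}$ is excluded and $\lambda_{s_b+1}$ is the largest scale in $W_b$, we have on $U$
\[
e^{-C\lambda_{s_b+1}^2}\le W_b\le e^{-c\lambda_{s_b+1}^2},
\qquad
\|\nabla W_b\|\le C\lambda_{s_b+1}^2e^{-c\lambda_{s_b+1}^2}.
\]
In the same way, $\|\nabla E\|\le C\lambda_0^2e^{-c\lambda_0^2}$ on $U$ for large $R$. In particular, $E$ and all the $W_b$ are $1$-Lipschitz on $U$ when $R$ is large.

\medskip\noindent\emph{Step 4: no boundary point is a maximizer.}
Let $x\in\partial Q$. Some slot variable then lies on the boundary of its trap. Suppose that this slot belongs to seed $b$, and put $\lambda=\lambda_{s_b+1}$. Move the slot variable to a maximizer of its profile on its trap, keeping all other slot variables fixed. Call the resulting point $x'\in Q$.

The scale of this slot is at least $\lambda_{s_b}=e^{\lambda^3}$, so $\|x'-x\|\le Ce^{-\lambda^3}$. By the definition of a trap, $A_b(x')-A_b(x)\ge c$. For the other active seeds $h$, we have $A_h(x')=A_h(x)$. Therefore
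\begin{align*}
\Phi(x')-\Phi(x)
&=\bigl(A_b(x')-A_b(x)\bigr)W_b(x')
+\sum_{h\text{ active}}A_h(x)\bigl(W_h(x')-W_h(x)\bigr)+E(x')-E(x)\\
&\ge ce^{-C\lambda^2}-Ce^{-\lambda^3}.
\end{align*}
Since $\lambda\ge R$, this is positive for all large $R$, uniformly in $x\in\partial Q$. Thus $Q$ is a trap. There are finitely many sets $Q$, so one value of $R$ serves for all of them.
\end{proof}

\section{Lower bounds on the number of modes}\label{sec:lower}

\subsection{The binomial count and the planar case}

The conjectured number is what superposition gives when every seed is a single ridge.

\begin{corollary}\label{cor:aim}
For all $d,k\ge1$, we have $m(d,k)\ge\AIM(d,k)$.
\end{corollary}

\begin{proof}
With $k$ copies of the $(1,0)$-seed, the product in \eqref{eq:super} is $(1-z)^{-k}$.
\end{proof}

\begin{corollary}\label{cor:plane}
For $k\ge3$,
\[
m(2,k)\ge\binom{k+1}2+\left\lfloor\tfrac32\lfloor k/3\rfloor^2\right\rfloor.
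\]
In particular, $\liminf_{k\to\infty}m(2,k)/\AIM(2,k)\ge4/3$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:super} to one $(k,M(k))$-seed. The coefficient of $z^2$ is $k+M(k)$.
\end{proof}

For $k=3$ this recovers the bound of \citet{KMO2026}.

\subsection{An exponential excess}

In higher dimensions the size of the seeds matters. Each seed gains modes from pairs of its own ridges, but its ridges span only two directions, so three of them cannot fix three coordinates. We balance these effects by using $2d$ seeds of nearly equal size. Define
\[
P(z)=1+z+\tfrac23z^2,
\qquad
\Gamma_d=\frac{d!}{(2d)^d}\,[z^d]P(z)^{2d}.
\]

\begin{lemma}\label{lem:coefficient}
For every $d\ge2$, we have $\Gamma_d\ge e^{d/57}$.
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:coefficient}.
\end{proof}

\begin{theorem}[Exponential excess]\label{thm:main}
For $d\ge2$ and $k\ge6d$,
\begin{equation}\label{eq:main}
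\frac{m(d,k)}{\AIM(d,k)}\ge\Gamma_d\left(\frac{k-4d}{k+d/2}\right)^d.
\end{equation}
Consequently, for every $d\ge2$,
\[
\liminf_{k\to\infty}\frac{m(d,k)}{\AIM(d,k)}\ge\Gamma_d\ge e^{d/57},
\]
and $m(d,k)\ge1.01^d\AIM(d,k)$ whenever $k\ge600d$.
\end{theorem}

\begin{proof}
Let $q=\lfloor k/(2d)\rfloor\ge3$, and write $k=q_1+\dots+q_{2d}$ with every $q_b\ge q$. Use the $(q_b,M(q_b))$-seeds of Theorem~\ref{thm:seed}. Each factor in \eqref{eq:super} dominates $P((q-1)z)$ coefficient by coefficient. Since $2d(q-1)\ge k-4d$,
\[
m(d,k)\ge(q-1)^d[z^d]P(z)^{2d}\ge\Gamma_d\frac{(k-4d)^d}{d!}.
\]
The inequality between arithmetic and geometric means gives
\[
\AIM(d,k)=\frac{k(k+1)\cdots(k+d-1)}{d!}\le\frac{(k+d/2)^d}{d!}.
\]
This proves \eqref{eq:main}, and the bound on the lower limit follows from Lemma~\ref{lem:coefficient}. If $k\ge600d$, then $(k+d/2)/(k-4d)\le1+9/1192$. Hence
\[
\frac1d\log\frac{m(d,k)}{\AIM(d,k)}\ge\frac1{57}-\frac9{1192}>0.00999>\log1.01.\qedhere
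\]
\end{proof}

\begin{remark}
The growth of $\Gamma_d$ can be found exactly. Let $X$ be a sum of $2d$ independent variables taking the values $0,1,2$ with probabilities $3/5,3/10,1/10$. Then $X$ has mean $d$ and variance $9d/10$, and
\[
\Gamma_d=\frac{d!}{d^d}\left(\frac{25}9\right)^d\Pr(X=d).
\]
The local limit theorem for lattice distributions \citep[Chapter~VII]{Petrov1975} gives $\Pr(X=d)\sim(2\pi\cdot9d/10)^{-1/2}$. By Stirling's formula,
\[
\Gamma_d\sim\sqrt{\frac{10}9}\left(\frac{25}{9e}\right)^d,
\qquad\frac{25}{9e}=1.0218\ldots.
\]
\end{remark}

\subsection{Fewer components}

For smaller ratios $k/d$ we mix single ridges with a small proportion of $(3,4)$-seeds.

\begin{theorem}\label{thm:five}
There are absolute constants $\gamma>1$ and $d_0$ such that
\[
m(d,k)\ge\gamma^d\AIM(d,k)\qquad\text{for all }d\ge d_0\text{ and }k\ge5d.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume that $5d\le k\le600d$. Then $\zeta=d/(d+k)$ lies in $[1/601,1/6]$. The factor of a $(3,4)$-seed in \eqref{eq:super} is $S(z)=1+(3z+4z^2)/(1-z)$. On this interval,
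\[
S(z)(1-z)^3=1+z^2(1-6z+4z^2)>1.
\]
Let $S_J$ be the Taylor polynomial of $S$ of degree $J$. By compactness, we can fix an integer $J\ge1$, then $0<\varepsilon<1/J$ and $\kappa>1$, such that
\begin{equation}\label{eq:kappa}
S_J\bigl((1-J\varepsilon)z\bigr)\bigl((1-\varepsilon)(1-z)\bigr)^3\ge\kappa
\qquad\text{for }z\in[1/601,1/6].
\end{equation}

Use $t=\lfloor\varepsilon d\rfloor$ copies of the $(3,4)$-seed and $k-3t\ge(1-\varepsilon)k$ single ridges. All coefficients in \eqref{eq:super} are nonnegative, so
\[
m(d,k)\ge\sum_{j=0}^{Jt}\bigl([z^j]S_J(z)^t\bigr)\,\AIM(d-j,k-3t).
\]
For $0\le j\le Jt$, cancelling factorials gives
\[
\frac{\AIM(d-j,k-3t)}{\AIM(d,k)}
\ge\frac{(d-j)^j(k-3t)^{3t}}{(d+k)^{j+3t}}
\ge\bigl((1-J\varepsilon)\zeta\bigr)^j\bigl((1-\varepsilon)(1-\zeta)\bigr)^{3t}.
\]
Summing over $j$ and applying \eqref{eq:kappa}, we obtain $m(d,k)\ge\kappa^t\AIM(d,k)$. For $d\ge d_0=\lceil2/\varepsilon\rceil$ we have $t\ge\varepsilon d/2$. The theorem follows with $\gamma=\min\{1.01,\kappa^{\varepsilon/2}\}$.
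\end{proof}

\subsection{A numerical comparison}

The constant $600$ comes from an estimate that is uniform in $d$, and an excess appears for much smaller $k$. Table~\ref{tab:comparison} evaluates \eqref{eq:super} for equal seeds. It also lists the bound $L_{\mathrm{best}}$ of \citet{Nguyen2026}, which is at least as large as that of \citet{AEH2020}.

\begin{table}[htbp]
\centering
\caption{The earlier bound $L_{\mathrm{best}}$, the conjectured value, and the bound \eqref{eq:super} from $B$ copies of a $(q,M)$-seed.}
\label{tab:comparison}
\begin{tabular}{rrrrrrc}
\toprule
$d$ & $k$ & $L_{\mathrm{best}}(d,k)$ & $\AIM(d,k)$ & Bound \eqref{eq:super} & $B$ & $(q,M)$\\
\midrule
2 & 3 & 6 & 6 & 7 & 1 & $(3,4)$\\
2 & 6 & 21 & 21 & 27 & 1 & $(6,21)$\\
2 & 12 & 78 & 78 & 102 & 1 & $(12,90)$\\
2 & 30 & 465 & 465 & 615 & 1 & $(30,585)$\\
3 & 24 & 2048 & 2600 & 2916 & 4 & $(6,21)$\\
3 & 48 & 17344 & 19600 & 22008 & 4 & $(12,90)$\\
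4 & 36 & 58941 & 82251 & 93717 & 6 & $(6,21)$\\
10 & 5 & 37 & 1001 & 1001 & 5 & $(1,0)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The AIM formula counts the modes produced by superposing single ridges. Ridges of comparable width and height can cooperate to produce more, and superposition multiplies the gain. As a result, the conjectured leading coefficient $1/d!$ is too small in every dimension $d\ge2$. Along $k=600d$ the ratio $m(d,k)/\AIM(d,k)$ grows at least exponentially, so it is not bounded by any polynomial in $d$ and $k$.

We prove no new upper bound, and we do not claim that the constants $4/3$ and $25/(9e)$ are optimal. We do not determine whether $m(d,k)=O(k^d)$ for fixed $d\ge2$, or whether an exponential excess occurs when $d$ is at least as large as $k$. The components in \eqref{eq:Phi} have unequal and extremely ill-conditioned covariances. Our results therefore give no corresponding statement for homoscedastic or well-conditioned mixtures.

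\appendix

\section{Proof of Lemma~\ref{lem:coefficient}}\label{app:coefficient}

Write $A(z)=P(z)^{2d}=\sum_ja_jz^j$. Comparing coefficients in $PA'=2dP'A$ gives
\[
(j+1)a_{j+1}=(2d-j)a_j+\tfrac23(4d-j+1)a_{j-1}.
\]
Set $u_j=j!\,a_j/(2d)^j$, so that $u_0=u_1=1$ and $u_d=\Gamma_d$. For $1\le j\le d-1$, the recurrence becomes
\[
u_{j+1}-u_j=\sigma_ju_j-\theta_j(u_j-u_{j-1}),
\qquad
\sigma_j=\frac{j(d-j+1)}{6d^2},
\quad
\theta_j=\frac{j(4d-j+1)}{6d^2}.
\]
Put $\sigma_0=0$. In the same range of $j$,
\[
0<\theta_j\le\theta_{d-1}<\tfrac12,
\qquad
\sigma_{j-1}\le\tfrac32\sigma_j,
\qquad
\sigma_j\le\frac{(d+1)^2}{24d^2}<0.1.
\]

Let $\eta_j=u_{j+1}/u_j-1$. Then $\eta_0=0$ and
\[
\eta_j=\sigma_j-\theta_j\frac{\eta_{j-1}}{1+\eta_{j-1}}.
\]
If $0\le\eta_{j-1}\le\sigma_{j-1}$, then $\sigma_j\ge\eta_j\ge\sigma_j-\frac12\eta_{j-1}\ge0$. By induction, these inequalities hold for all $1\le j\le d-1$. Summing $\eta_j+\frac12\eta_{j-1}\ge\sigma_j$ gives
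\[
\frac32\sum_{j=1}^{d-1}\eta_j\ge\sum_{j=1}^{d-1}\sigma_j=\frac{d^2+3d-4}{36d}\ge\frac d{36}.
\]
Since $\log(1+\eta)\ge0.95\eta$ for $0\le\eta\le0.1$, we conclude that
\[
\log\Gamma_d=\sum_{j=1}^{d-1}\log(1+\eta_j)\ge\frac{0.95d}{54}>\frac d{57}.
\]
This proves the lemma.\qed

\begin{thebibliography}{99}

\bibitem[Am\'endola et~al.(2020)]{AEH2020}
C.~Am\'endola, A.~Engstr\"om and C.~Haase (2020).
Maximum number of modes of Gaussian mixtures.
\emph{Information and Inference} 9, 587--600.

\bibitem[Am\'endola and Rodriguez(2026)]{AR2026}
C.~Am\'endola and J.~I. Rodriguez (2026).
A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite.
arXiv:2608.28558.

\bibitem[Carreira-Perpi\~n\'an and Williams(2003)]{CW2003}
M.~\'A. Carreira-Perpi\~n\'an and C.~K.~I. Williams (2003).
An isotropic Gaussian mixture can have more modes than components.
Technical Report EDI-INF-RR-0185, University of Edinburgh.

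\bibitem[Edelsbrunner et~al.(2013)]{EFR2013}
H.~Edelsbrunner, B.~T. Fasy and G.~Rote (2013).
Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions.
\emph{Discrete \& Computational Geometry} 49, 797--822.

\bibitem[Kabata et~al.(2026)]{KMO2026}
Kabata, Matsumoto and Okuno (2026).
Preprint proving $m(2,3)\ge7$; reference~[10] of Am\'endola and Rodriguez (2026).

\bibitem[Nguyen(2026)]{Nguyen2026}
H.~D. Nguyen (2026).
Bounds on the number of modes of a Gaussian mixture density.
arXiv:2605.15531.

\bibitem[Okuno(2026)]{Okuno2026}
A.~Okuno (2026).
Unconditional finiteness of the number of critical points of Gaussian mixture densities.
arXiv:2608.30334.

\bibitem[Petrov(1975)]{Petrov1975}
V.~V. Petrov (1975).
\emph{Sums of Independent Random Variables}. Springer.

\bibitem[Ray and Lindsay(2005)]{RL2005}
S.~Ray and B.~G. Lindsay (2005).
The topography of multivariate normal mixtures.
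\emph{Annals of Statistics} 33, 2042--2065.

\bibitem[Ray and Ren(2012)]{RR2012}
S.~Ray and D.~Ren (2012).
On the upper bound of the number of modes of a multivariate normal mixture.
\emph{Journal of Multivariate Analysis} 108, 41--52.

\end{thebibliography}

\end{document}
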